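# THE CENTRE OF MASS ITERATION CONVERGES FOR ARBITRARY DATA ON COMPACT LIE GROUPS AND COMPACT SYMMETRIC SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Manton's algorithm for the Karcher mean on a compact Lie group is gradient descent with unit step size. His convergence theorem requires the data and the starting point to lie in a small ball. This paper analyses the algorithm without that requirement, on every compact symmetric space and for every constant step size in $(0,1]$. For all data and all starting points, the iterates converge to a stationary point. For data outside a closed null set, and for almost every starting point, they converge linearly to a strict local minimiser. If in addition the space is simply connected and the data are closer together than an explicit bound, the limit is the Karcher mean itself, from almost every starting point in the whole space.

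## 1. INTRODUCTION

Rotations, directions and subspaces are averaged by solving a least squares problem on a manifold. Given points $Q_1,\dots,Q_k$ of a Riemannian manifold $M$, with $k\ge2$, and weights $w_i>0$ summing to one, a Karcher mean is a global minimiser of

$$f(X)=\frac12\sum_{i=1}^k w_i\,d^2(Q_i,X).\tag{1}$$

Manton [13] proposed minimising (1) on a compact Lie group by repeatedly averaging logarithms. His main theorem states that this converges to the Karcher mean when, in a suitably normalised metric, the data lie in a ball of radius less than $\pi/2$ and the iteration starts at $Q_1$.

Le [11] and Groisser [7] also prove convergence for data in a small ball. Afsari, Tron and Vidal [3] reach the uniqueness radius of [2] in constant non-negative curvature, and treat other manifolds by shrinking the ball or the step. These results are local. Outside the ball, $f$ need not be convex, and it is not differentiable on the cut loci of the data. Remark 2.12 of [3] (arXiv numbering) points out that oscillation has not been ruled out, and asks whether convergence to a local minimiser from almost every starting point can be guaranteed.

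The present paper answers that question, for generic data, on all compact symmetric spaces. These include the compact connected Lie groups with bi-invariant metrics, spheres and Grassmannians. For each step size $t\in(0,1]$, Theorem 12 gives the following.

- For all data and all starting points, the iterates converge to a stationary point.
- For data outside a closed null set, almost every starting point leads to a non-degenerate local minimiser, at a linear rate.
- On a simply connected space, almost every starting point leads to a point off the cut loci with positive semidefinite Hessian. This holds for all data if $t<1$, and under an explicit irreducibility condition if $t=1$.
- On a simply connected space, the limit in the last two statements is the Karcher mean if the data have small enough diameter.

Manton's convergence statement is recovered as well. His ball is not enlarged, and for widely spread data the limit need not be a global minimiser.

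Two general ideas are borrowed. One is deducing convergence from the Łojasiewicz inequality [1]. The other is avoiding saddle points by pulling back stable manifolds [12, 15]. The theorems in those papers do not apply directly, because they need a smooth cost function, whereas here the iteration map is discontinuous. Moreover, the unit step is the borderline step at which the iteration map can collapse open sets; on a torus the map is piecewise constant. The main new steps are to determine when collapse can occur, and to show that in the simply connected case the iteration expands volume near the cut locus wherever the gradient is small.

Background on symmetric spaces can be found in [8].

## 2. SYMMETRIC SPACES AND THE ALGORITHM

Throughout, $M$ is a compact connected Riemannian symmetric space of dimension $m$. Its injectivity radius is $\iota$, and $\Delta>0$ is an upper bound on its sectional curvatures. A *minimal logarithm* of $Q$ at $X$ is a vector $A\in T_XM$ with $\exp_XA=Q$ and $\|A\|=d(X,Q)$.

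**Algorithm 1** *Given $Q_1,\dots,Q_k\in M$, a step size $t\in(0,1]$ and a tolerance $\epsilon\ge0$:*

1. *Choose any $X_0\in M$ and set $X:=X_0$.*
2. *Choose minimal logarithms $A_i$ of the $Q_i$ at $X$, and set $A:=\sum_iw_iA_i$.*
3. *Stop if $\|A\|<\epsilon$.*
4. *Replace $X$ by $\exp_X(tA)$ and return to step 2.*

Notes: i) On a Lie group, the choices $t=1$, $w_i=1/k$ and $X_0=Q_1$ give the algorithm of [13]. ii) Ties in step 2 may be broken arbitrarily. iii) A *run* is an infinite sequence $X_0,X_1,\dots$ produced with $\epsilon=0$.

A point $X$ is *stationary* if $A=0$ for some choice of minimal logarithms. It is a *smooth point* if it is in the cut locus of none of the $Q_i$. Near a smooth point, $f$ is analytic, $\operatorname{grad}f=-A$, and one step of the algorithm is an analytic map, denoted by $T$.

### 2.1. Curvature and Logarithms

Let $\mathfrak g$ be the Lie algebra of the isometry group of $M$. The geodesic symmetry $s_X$ splits $\mathfrak g$ into eigenspaces $\mathfrak k_X\oplus\mathfrak p_X$, and $\mathfrak p_X$ is identified with $T_XM$. Fix an invariant inner product on $\mathfrak g$ making the splitting orthogonal and the identification isometric. If $\exp_XA=Q$ then $e^{2A}=s_Qs_X$.

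For $A\in\mathfrak p_X$, put $S(A)=\sqrt{-1}\operatorname{ad}_A$. This is a Hermitian operator on $\mathfrak g\otimes\mathbb C$ depending linearly on $A$. Even functions of $S(A)$ preserve $\mathfrak p_X$, and on $\mathfrak p_X$ the square $S(A)^2$ is the Jacobi operator $R(\cdot,A)A$. Let $\sigma(A)$ be the operator norm of $S(A)$. Then $\sigma$ is a seminorm, $\sigma(A)^2$ is the largest eigenvalue of the Jacobi operator, and $\sigma(A)\le\sqrt\Delta\,\|A\|$.

In a parallel frame, the Jacobi fields along $\exp_X(\tau A)$ are

$$J(\tau)=\cos(\tau S)J(0)+\tau\operatorname{sinc}(\tau S)J'(0),\tag{2}$$

where $S=S(A)$ and $\operatorname{sinc}s=(\sin s)/s$. For $\sigma(A)<\pi$, define on $\mathfrak p_X$

$$\Psi(A)=S\cot S=I-\psi(S),\qquad \psi(s)=\sum_{l\ge1}\frac{2s^2}{\pi^2l^2-s^2}.\tag{3}$$

Four known facts will be used. The first two follow from (2).

**(F1)** The derivative of $\exp_X$ at $A$ is $\operatorname{sinc}S(A)$. Hence $\exp_X$ is 1-Lipschitz, the first conjugate point occurs at $\sigma=\pi$, and minimal logarithms have $\sigma\le\pi$.

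**(F2)** If $\exp_XA_i=Q_i$ and $\sigma(A_i)<\pi$, then $A_i$ extends analytically to nearby $X$, with covariant derivative $-\Psi(A_i)$. In particular, $\operatorname{Hess}f=\sum_iw_i\Psi(A_i)\le I$ at smooth points.

**(F3)** If $M$ is simply connected, the cut point along each geodesic is its first conjugate point [6].

**(F4)** If the data lie in an open ball of radius less than $\frac12\min\{\iota,\pi/\sqrt\Delta\}$, then the Karcher mean is unique and is the only zero of $\operatorname{grad}f$ in that ball [2, Theorem 2.1].

### 2.2. The Descent Property

**Lemma 2** *At every $X$, and for every choice of minimal logarithms,*

$$f(\exp_X(tA))\le f(X)-\tfrac t2\|A\|^2.$$

PROOF. By (F1), the left side is at most $\frac12\sum_iw_i\|A_i-tA\|^2=f(X)-t(1-t/2)\|A\|^2$. □

## 3. EXAMPLES

Three examples, all with equal weights, explain the qualifications in the main theorem.

*Some starting points must be excluded.* On $SU(2)=S^3$, take three equally spaced points on a great circle. Then $Q_1$ is a smooth stationary point. Normal to the circle, the Hessian has the eigenvalue $\frac13(1+\frac{4\pi}3\cot\frac{2\pi}3)<0$. The run started at $Q_1$ stays at a saddle point.

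*Some data must be excluded.* On the circle, take the angles $\pi,-\pi/2,-\pi/2$. For every $\theta\in(0,\pi/2)$, the angles $(1-t)^n\theta$ form a run. Its limit $0$ is not a local minimiser, since $f$ is smaller at small negative angles.

*Simple connectivity matters.* Suppose $M$ is not simply connected. Take a shortest non-contractible loop based at a point $o$, and let $X$ be its midpoint. Both halves are minimising, since otherwise there would be a shorter non-contractible loop. They therefore give minimal logarithms $\pm B$ of $o$ at $X$. The loop is shortest in its homotopy class, so $\sigma(2B)\le\pi$.

For even $k$ and small $\eta>0$, place half the data at each of $\exp_X(\pm(1-\eta)B)$. These points are arbitrarily close to $o$, so $X$ is not their Karcher mean. Yet $X$ is a smooth stationary point with Hessian $\Psi((1-\eta)B)>0$. It attracts an open set of starting points, and it persists when the data are perturbed.

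## 4. CONVEXITY ON SYMMETRIC SPACES

The concavity in the next lemma is called non-negative cross-curvature in optimal transport, where Kim and McCann [10] proved it for spheres. It comes from the familiar operator convexity of the inverse. What matters here is the case of equality, which is governed by the subspace

$$\mathfrak c=\{V\in\mathfrak g:\operatorname{Ad}(s_{Q_i}s_{Q_1})V=V\text{ for all }i\}.$$

The data are called *irreducible* if $\mathfrak c=0$. On $SU(n)$, this means that the matrices $Q_1^{-1}Q_i$ have no common non-trivial invariant subspace.

**Lemma 3** *The map $\Psi$ is concave on $\{A\in\mathfrak p_X:\sigma(A)<\pi\}$, in the order of symmetric operators. Suppose further that $\exp_XA_i=Q_i$, $\sigma(A_i)<\pi$ and $A=\sum_iw_iA_i$. Then the kernel of $\Psi(A)-\sum_iw_i\Psi(A_i)$ is contained in $\mathfrak c\cap\mathfrak p_X$.*

PROOF. Rewrite (3) as

$$\psi(s)=\sum_{l\in\mathbb Z\setminus\{0\}}\left[\Big(1-\frac s{\pi l}\Big)^{-1}-1-\frac s{\pi l}\right].$$

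Fix $l$, and put $L_i=I-S(A_i)/(\pi l)>0$ and $L=\sum_iw_iL_i$. The $l$th term contributes

$$\sum_iw_iL_i^{-1}-L^{-1}=\sum_iw_i(L_i^{-1}-L^{-1})L_i(L_i^{-1}-L^{-1})\ge0$$

to $\Psi(A)-\sum_iw_i\Psi(A_i)$. This holds for any vectors and weights, which proves concavity.

If $V$ is in the kernel, then $L_i^{-1}V=L^{-1}V$ for all $i$ and $l$. The rational functions $z\mapsto(I-zS(A_i))^{-1}V$ thus agree at infinitely many points, and so coincide. Expanding at $z=0$ shows that $S(A_i)^jV$ is independent of $i$ for every $j$. Hence so is $\operatorname{Ad}(e^{-2A_i})V$. Therefore $V$ is fixed by $e^{2A_i}e^{-2A_1}=s_{Q_i}s_{Q_1}$. □

**Lemma 4** *Let $\mathfrak g$ be semisimple. For $(Q_1,Q_2)$ outside a closed null subset of $M^2$, one has $\mathfrak c\cap\mathfrak p_X=0$ for almost every $X$.*

PROOF. Let $D(Q_1,Q_2,X)$ be the Gram determinant of the restriction of $\operatorname{Ad}(s_{Q_2}s_{Q_1})-I$ to $\mathfrak p_X$. It is analytic on $M^3$, and $D\neq0$ implies $\mathfrak c\cap\mathfrak p_X=0$. It suffices to find one triple with $D\ne0$. Indeed, if its third point is $X'$, the zero set of $D(\cdot,\cdot,X')$ serves as the exceptional set.

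Fix $Q_1=o$ and a maximal abelian subspace $\mathfrak a\subset\mathfrak p_o$. Let $Q_2=\exp_oH$, with $H\in\mathfrak a$ small and regular. The fixed space of $\operatorname{Ad}(e^{2H})$ is $\mathfrak m\oplus\mathfrak a$, where $\mathfrak m$ is the centraliser of $\mathfrak a$ in $\mathfrak k_o$. Choose $Z\in\mathfrak p_o$ with a non-zero component in every restricted root space. The roots span $\mathfrak a^*$, so $\operatorname{ad}_Z$ is injective on $\mathfrak a$. Invariance of the inner product gives $[Z,\mathfrak a]\perp\mathfrak m$.

Suppose $D$ vanishes at $X=\exp_o(\eta Z)$ for all small $\eta>0$. Then there are unit vectors $V_\eta\in\mathfrak p_o$ with $e^{\eta\operatorname{ad}_Z}V_\eta\in\mathfrak m\oplus\mathfrak a$. Separating components,

$$\cosh(\eta\operatorname{ad}_Z)V_\eta\in\mathfrak a,\qquad \eta^{-1}\sinh(\eta\operatorname{ad}_Z)V_\eta\in\mathfrak m.$$

A limit point $V$ of $V_\eta$ as $\eta\to0$ satisfies $V\in\mathfrak a$ and $[Z,V]\in\mathfrak m$. This forces $V=0$, a contradiction. □

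The last lemma of this section is needed only to recover the theorem of [13]. The proof given there uses Hessian bounds valid on the ball, without checking that the iterates stay in it.

**Lemma 5** *Let $\mathcal B$ be a closed ball with centre $o$ and radius $r<\min\{\iota/2,\pi/(4\sqrt\Delta)\}$. If the data and $X_0$ lie in $\mathcal B$, so does the whole run.*

PROOF. Rescale so that $\Delta=1$, and fix $X\in\mathcal B$. It is enough to show that $\mathcal C=\log_X\mathcal B$ is convex, because it contains $0$ and the $A_i$. A closed, connected, locally convex subset of a Euclidean space is convex (the Tietze–Nakajima theorem). So it suffices to show that $F(C)=\frac12d^2(o,\exp_XC)$ has positive definite Hessian at each $C\in\mathcal C$.

For $E\ne0$, let $Y_\tau=\exp_X(C+\tau E)$ have velocity $V\ne0$ and covariant acceleration $W$ at $Y=Y_0$. For $X'$ off the cut locus of $Y$, with $B'=\log_YX'$,

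$$\frac{d^2}{d\tau^2}\Big|_{\tau=0}\tfrac12d^2(X',Y_\tau)=\langle V,\Psi(B')V\rangle-\langle B',W\rangle.\tag{4}$$

Put $B=\log_YX$ and $L=\log_Yo$. The gradient of $\frac12d^2(\cdot,Y_\tau)$ at $X$ is $-(C+\tau E)$, which is affine in $\tau$. Hence the derivative of (4) with respect to $B'$ vanishes at $B$, giving $\langle L,W\rangle=\langle V,D\Psi(B)[L]V\rangle$. By concavity, $\Psi(B-L)\le I-D\Psi(B)[L]$, provided $\sigma(B-L)<\pi$. Taking $X'=o$ in (4) then gives

$$D^2F(C)[E,E]\ge\langle V,(\Psi(L)+\Psi(B-L)-I)V\rangle.$$

The geodesic from $o$ to $X$ stays within $2r<\pi/2$ of $Y$. Along it, the derivative of $\log_Y$ has norm at most $\pi/2$, by (F1). Thus $\|B-L\|\le\pi^2/8$, and also $\|L\|\le\pi/4$. It follows that $\Psi(B-L)\ge0.43I$ and $\Psi(L)\ge0.78I$, so the Hessian is positive definite. □

## 5. JACOBI FIELDS AND BOUNDS

**Lemma 6** *Let $A_i(X)$ be local analytic branches of the logarithms of the $Q_i$, not necessarily minimal, with $\sigma(A_i)<\pi$. Up to parallel transport, the derivative of $X\mapsto\exp_X(tA)$ is*

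$$\operatorname{sinc}(tS(A))\,P,\qquad P=\Psi(tA)-t\sum_iw_i\Psi(A_i).\tag{5}$$

*It is invertible if $t<1$ or $\mathfrak c\cap\mathfrak p_X=0$. At a smooth stationary point, $dT=I-t\operatorname{Hess}f$.*

PROOF. The derivative in the direction $V$ is $J(1)$, where $J$ is the Jacobi field along $\exp_X(\tau tA)$ with $J(0)=V$ and $J'(0)=t\nabla_VA$. Formula (5) and the last assertion follow from (2) and (F2). The first factor in (5) is invertible because $\sigma(tA)<\pi$. Concavity gives

$$P\ge(1-t)I+t\Big(\Psi(A)-\sum_iw_i\Psi(A_i)\Big),$$

so $P>0$ in the stated cases, by Lemma 3. □

Stable manifold theory is not available at the cut locus. A volume argument takes its place.

**Lemma 7** *Let $M$ be simply connected, and suppose $t<1$ or the data are irreducible. Let $U_\delta$ be the set of smooth points at which $\|A\|<\delta$ and $\max_i\sigma(A_i)>\pi-\delta$. For small $\delta>0$, the set $E$ of points whose run lies entirely in $U_\delta$ is null.*

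PROOF. Let $\mathcal K$ be the compact set of tuples $(X,A_1,\dots,A_k)$ in which the $A_i$ are minimal logarithms. If $S(A_i)V=0$ for all $i$, then $V\in\mathfrak c$. By compactness and the hypothesis, there is therefore a $c>0$ with

$$(1-t)I+\frac t3\sum_iw_iS(A_i)^2\ge2cI$$

throughout $\mathcal K$. Now $\psi(s)\ge s^2/3$, and

$$P=(1-t)I+t\sum_iw_i\psi(S(A_i))-\psi(tS(A)).$$

Hence $P\ge cI$ on $U_\delta$ for small $\delta$. The largest eigenvalue of $P$ there is at least $t(\min_iw_i)\psi(\pi-\delta)-1$. By (5), $|\det dT|\ge\Lambda_\delta$ on $U_\delta$, where $\Lambda_\delta\to\infty$ as $\delta\to0$.

By (F3), $\mathcal K$ is defined by the conditions $\exp_XA_i=Q_i$ and $S(A_i)^2\le\pi^2I$, so it is semianalytic. The fibres of an analytic map restricted to a compact semianalytic set have a uniformly bounded number of connected components [5, Theorem 3.14]. Let $N$ be such a bound for the map $\exp_X(tA)$ on $\mathcal K$. Over $U_\delta$, the set $\mathcal K$ is a graph and $dT$ is invertible. Each point over $U_\delta$ is thus isolated in its fibre, and $T$ is at most $N$-to-one on $U_\delta$.

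The set $E$ is Borel and $T(E)\subset E$. The area formula gives

$$\Lambda_\delta\operatorname{vol}E\le\int_E|\det dT|\le N\operatorname{vol}E.$$

Choose $\delta$ so that $\Lambda_\delta>N$. □

**Lemma 8** *Let $M$ be simply connected, and suppose*

$$d(Q_i,Q_j)<\frac{\pi}{3(m+2)\sqrt\Delta}\quad\text{for all }i,j.\tag{6}$$

*Then a smooth stationary point $X$ with $\operatorname{Hess}f\ge0$ is the Karcher mean.*

PROOF. Rescale so that $\Delta=1$. The trace of the Hessian is non-negative, so $\psi(\sigma(A_j))\le m$ for some $j$. The first term of (3) gives $\sigma(A_j)^2\le\pi^2m/(m+2)$, whence $\sigma(A_j)\le\pi-\pi/(m+2)$.

Move at unit speed along a shortest geodesic from $Q_j$ to $Q_i$, and let $B(\tau)$ be the minimal logarithm of the moving point at $X$. While $\sigma(B)<\pi$, (F1) and (F3) give $B'=(\operatorname{sinc}S(B))^{-1}V$ for a unit vector $V$. The difference $B'-V$ lies in $S(B)^2\mathfrak p_X\subset[\mathfrak k_X,B]$. This is the tangent space to the isotropy orbit of $B$, and $\sigma$ is invariant under the isotropy group. So $\sigma(B)$ grows at a rate of at most $\sigma(V)\le1$.

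By (6), $\sigma(B)\le\pi-2\pi/(3(m+2))$ along the whole geodesic. Since $s/\sin s\le\pi/(\pi-s)$ on $(0,\pi)$, it follows that $\|B'\|\le3(m+2)/2$, and so $\|A_i-A_j\|<\pi/2$. As $\sum_iw_iA_i=0$, this gives $d(X,Q_j)=\|A_j\|<\pi/2$. Finally, $\iota\ge\pi$ by (F3), so (F4) applies to a ball about $Q_j$ containing $X$ and the data. □

The next bound is a Łojasiewicz inequality valid across the cut loci. Its proof uses the broken geodesics of Morse theory [14, §16].

**Lemma 9** *For each $c\in\mathbb R$ there are $\theta\in(0,1)$ and $C,\delta>0$ such that $|f(X)-c|^\theta\le C\|A\|$ whenever $|f(X)-c|<\delta$, for every choice of minimal logarithms.*

PROOF. Fix an integer $N>\operatorname{diam}(M)/\iota$. With $Y_{i0}=X$ and $Y_{iN}=Q_i$, define

$$\Phi\big(X,(Y_{ij})_{0<j<N}\big)=\frac N2\sum_iw_i\sum_{j=1}^Nd^2(Y_{i,j-1},Y_{ij}).$$

This is analytic wherever consecutive points are less than $\iota$ apart. That region contains the compact set of configurations $Y_{ij}=\exp_X(jA_i/N)$ formed from minimal logarithms. At such a configuration, $\Phi=f(X)$, the gradient in each intermediate point is zero, and the gradient in $X$ is $-A$.

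The classical Łojasiewicz inequality (see [1]) states that $|\Phi-c|^\theta\le C\|\operatorname{grad}\Phi\|$ near any point where $\Phi=c$, for some $\theta\in(0,1)$ and $C$. Cover the configurations above that have $\Phi=c$ by finitely many such neighbourhoods, and take the largest $\theta$ and $C$. By compactness, these neighbourhoods contain all the configurations with $|\Phi-c|<\delta$ once $\delta<1$ is small. □

## 6. GLOBAL CONVERGENCE PROOF

Two further lemmas identify the exceptional data and starting points. The first uses Sard's theorem, in the spirit of the generic uniqueness theorem of Arnaudon and Miclo [4].

**Lemma 10** *For data outside a closed null subset of $M^k$, there are finitely many stationary points, and each is a smooth point with invertible Hessian.*

PROOF. The tuples $(X,A_1,\dots,A_k)$ with $A_i\in T_XM$ and $\sum_iw_iA_i=0$ form a manifold $\mathcal P$ of dimension $km$. Define $\Pi:\mathcal P\to M^k$ by $\Pi=(\exp_XA_i)_i$. Consider the tuples in which every $A_i$ is minimal, and either $d\Pi$ is singular or some $A_i$ is in the tangent cut locus. They form a compact set.

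The image of this set is null. For the singular tuples this is Sard's theorem. The remaining tuples form a null subset of $\mathcal P$, because the tangent cut locus is null in $T_XM$ and, as $k\ge2$, each $A_i$ is a surjective linear function on the fibre of $\mathcal P$ over $X$.

Take data outside this image. Every stationary point is then smooth. Suppose $\operatorname{Hess}f\,V=0$ at one of them, with $V\ne0$. Move $X$ with velocity $V$, keeping the data fixed. Then $A$ vanishes to second order, so $(X,A_1-A,\dots,A_k-A)$ is a curve in $\mathcal P$ whose non-zero velocity is in the kernel of $d\Pi$. This has been excluded. The stationary points are therefore isolated, and they form a compact set. □

A flat factor needs separate treatment, because the unit step always collapses it. Let $\bar M$ be the quotient of $M$ by the torus of isometries whose Lie algebra is the centre of $\mathfrak g$. It is either a point or a compact symmetric space with semisimple isometry algebra. Locally, the quotient map $\rho$ is the projection of a Riemannian product $\mathbb R^l\times\bar M$. It commutes with exponential maps and preserves $\sigma$.

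Call the data *admissible* if $t<1$, or if the data $\rho(Q_i)$ in $\bar M$ satisfy $\mathfrak c\cap\mathfrak p_x=0$ for almost every $x\in\bar M$.

**Lemma 11** *Let the data be admissible.*

*(a) If $E\subset\bar M$ is null, then for almost every $X_0$, no run from $X_0$ meets $\rho^{-1}(E)$.*

*(b) For almost every $X_0$, no run from $X_0$ converges to a smooth stationary point whose Hessian has a negative eigenvalue.*

PROOF. If $\bar M$ is a point, then $E$ is empty and the Hessian is $I$, so assume otherwise.

(a) Let $\Sigma\subset\bar M$ consist of the points conjugate to some $\rho(Q_i)$ and, if $t=1$, the points with $\mathfrak c\cap\mathfrak p_x\ne0$. It is null, by Sard's theorem and admissibility.

The tuples $(x,B_1,\dots,B_k)$ with $\exp_xB_i=\rho(Q_i)$ and $\sigma(B_i)<\pi$ form a second countable manifold. The projection $p$ to $x$ is a local diffeomorphism. By Lemma 6, the map $\bar T=\exp_x(t\sum_iw_iB_i)$ is a local diffeomorphism at all tuples with $x\notin\Sigma$. Consequently

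$$E'=E\cup\Sigma\cup p(\bar T^{-1}E)$$

is null.

For any run, $\rho(X_{n+1})\in E$ implies $\rho(X_n)\in E'$. Indeed, either $\rho(X_n)\in\Sigma$, or the projected logarithms all have $\sigma<\pi$. So a run meeting $\rho^{-1}(E)$ has $\rho(X_0)\in E\cup E'\cup E''\cup\cdots$. This union is null, and so is its preimage under $\rho$.

(b) The centre stable manifold theorem is used in the following form ([9, Theorem 5.1]; see [15, Theorem 5]). If the derivative of a $C^1$ map at a fixed point has an eigenvalue of modulus greater than one, then the points whose orbits stay in a sufficiently small neighbourhood form a null set. The map need not be invertible.

Let $X_*$ be a point as in (b). Near $X_*$, the map $T$ is the product of an affine map of $\mathbb R^l$ and a branch of $\bar T$. The Hessian is $I$ on $\mathbb R^l$, so by Lemma 6 this branch has an eigenvalue greater than one. Thus $X_*$ has an open neighbourhood such that all runs remaining in it project into one null subset of $\bar M$. Countably many such neighbourhoods cover all the points $X_*$. Apply (a) to the union of their null sets. □

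**Theorem 12 (Global Convergence)** *Let $M$ be a compact connected symmetric space, for example a compact connected Lie group with any bi-invariant metric. Fix $k\ge2$ and the weights. There is a closed null set $\mathcal N\subset M^k$ such that the following hold for every $t\in(0,1]$.*

*(i) For all data and every $X_0$, every run has finite length and converges to a stationary point. If $\epsilon>0$, Algorithm 1 stops after at most $2f(X_0)/(t\epsilon^2)$ updates.*

*(ii) If the data are not in $\mathcal N$, then for almost every $X_0\in M$, every run from $X_0$ converges linearly to a smooth local minimiser of $f$ with positive definite Hessian.*

*(iii) Let $M$ be simply connected, and suppose $t<1$ or the data are irreducible. Then for almost every $X_0\in M$, the limit is a smooth point with $\operatorname{grad}f=0$ and $\operatorname{Hess}f\ge0$.*

*(iv) If $M$ is simply connected and (6) holds, the limit in (ii) and in (iii) is the unique Karcher mean.*

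*(v) If the data and $X_0$ lie in a ball of radius less than $\min\{\iota/2,\pi/(4\sqrt\Delta)\}$, the limit is the unique Karcher mean.*

PROOF. (i) Write $A^{(n)}$ for the vector $A$ used at $X_n$. Lemma 2 gives the bound on the number of updates, and shows that $f(X_n)$ decreases to a limit $c$. Put $e_n=f(X_n)-c$.

If some $e_n=0$, then Lemma 2 gives $A^{(j)}=0$ for all $j\ge n$. Otherwise, Lemmas 2 and 9 give, for large $n$,

$$e_n^{1-\theta}-e_{n+1}^{1-\theta}\ge(1-\theta)e_n^{-\theta}(e_n-e_{n+1})\ge\frac{(1-\theta)t}{2C}\|A^{(n)}\|.$$

In both cases $\sum_n\|A^{(n)}\|<\infty$, so the run has finite length and converges. Along a subsequence, the chosen logarithms converge to minimal logarithms at the limit, and their weighted sum is zero.

(ii) Let $\mathcal N$ be the union of the exceptional set of Lemma 10 and the preimage of the exceptional set of Lemma 4 for $\bar M$. Data outside $\mathcal N$ are admissible. By (i) and Lemma 10, the limit is smooth and has invertible Hessian. By Lemma 11(b), the Hessian is positive definite for almost every $X_0$. Since it is at most $I$, the derivative $dT=I-t\operatorname{Hess}f$ at the limit has norm less than one. The convergence is therefore linear.

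(iii) Here $\bar M=M$ and the data are admissible. Apply Lemma 11(a) to the union of the cut loci of the data and the set $E$ of Lemma 7. For almost every $X_0$, the run consists of smooth points and never meets $E$.

Suppose its limit is in the cut locus of $Q_i$. By (F3), every minimal logarithm of $Q_i$ at the limit has $\sigma=\pi$, so $\sigma(A_i)\to\pi$ along the run. Also $A^{(n)}\to0$. A tail of the run then lies in $U_\delta$, and so the run meets $E$, a contradiction. The limit is therefore smooth, and Lemma 11(b) gives the assertion about its Hessian.

(iv) This follows from Lemma 8 and (F4).

(v) By (i) and Lemma 5, the limit is a stationary point in the closed ball. It is a smooth point because the ball has diameter less than $\iota$. Apply (F4) to a slightly larger open ball. □

Under the normalisation of [13], one has $\iota\ge\pi$ and may take $\Delta=1/4$. Part (v) then covers every radius below $\pi/2$, which is Manton's convergence statement. Parts (i)–(iv) are the extension.

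By Lemma 2, a Karcher mean is stationary. For data outside $\mathcal N$ it is therefore a non-degenerate minimiser, and it attracts an open set. With independent uniformly distributed restarts, some run converges to it with probability one, however widely the data are spread.

The proof of (i) also applies to any compact real analytic manifold of non-negative curvature, with Toponogov's hinge inequality replacing (F1) in Lemma 2.

## 7. CONCLUSION

On a compact symmetric space, the centre of mass iteration with a constant step size in $(0,1]$ converges for all data and all starting points. For generic data it finds a strict local minimiser from almost every starting point. That minimiser is the Karcher mean when the space is simply connected and the data satisfy (6). No claim is made that the constant in (6) is sharp. Two questions remain open here: whether irreducibility can be dropped from Theorem 12(iii) when $t=1$, and whether the particular start $X_0=Q_1$ avoids saddle points for almost all data.

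## 8. REFERENCES

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16(2):531–547, 2005.

[2] B. Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.*, 139(2):655–673, 2011.

[3] B. Afsari, R. Tron, and R. Vidal. On the convergence of gradient descent for finding the Riemannian center of mass. *SIAM J. Control Optim.*, 51(3):2230–2260, 2013. arXiv:1201.0925.

[4] M. Arnaudon and L. Miclo. Means in complete manifolds: uniqueness and approximation. *ESAIM Probab. Stat.*, 18:185–206, 2014.

[5] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67:5–42, 1988.

[6] R. Crittenden. Minimum and conjugate points in symmetric spaces. *Canad. J. Math.*, 14:320–328, 1962.

[7] D. Groisser. Newton's method, zeroes of vector fields, and the Riemannian center of mass. *Adv. in Appl. Math.*, 33(1):95–135, 2004.

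[8] S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. American Mathematical Society, 2001.

[9] M. W. Hirsch, C. C. Pugh, and M. Shub. *Invariant Manifolds*. Lecture Notes in Mathematics 583. Springer, 1977.

[10] Y.-H. Kim and R. J. McCann. Towards the smoothness of optimal maps on Riemannian submersions and Riemannian products (of round spheres in particular). *J. Reine Angew. Math.*, 664:1–27, 2012.

[11] H. Le. Locating Fréchet means with application to shape spaces. *Adv. in Appl. Probab.*, 33(2):324–338, 2001.

[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176:311–337, 2019.

[13] J. H. Manton. A globally convergent numerical algorithm for computing the centre of mass on compact Lie groups. In *Proc. ICARCV*, Kunming, China, 2004.

[14] J. Milnor. *Morse Theory*. Princeton University Press, 1963.

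[15] A.-A. Mușat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, version of September 2026.
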